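# Random Two-Layer Networks Force Efficient Learners to Overparameterize

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Jha, Mahloujifar, Mahmoody, and Wang [NeurIPS'2022] constructed cryptographic tasks on which polynomial-time learners need much larger models than unbounded learners do. Can this happen on a task that was not designed for the purpose? We show that it happens in the standard teacher–student problem. Inputs are uniform on the sphere in $\mathbb R^d$, and noisy labels come from a random two-layer network of width $m$ with any Lipschitz activation, such as ReLU. Our assumption concerns a *single* neuron: it is the conjectured detection threshold for noisy single-index models.

Given $n$ samples with $md\ll n\ll m^2$, an unbounded learner reaches vanishing error with $\tilde O(md)$ bits of parameters. We prove that no efficient learner beats polynomial regression, and that any efficient learner that matches it needs essentially as many parameters as it does. This holds however the model is represented. For ReLU, the required size can be $(md)^{2-\delta}$ for any $\delta>0$. The exponent $2$ is optimal: with enough samples, every constant error level can be reached efficiently with $\tilde O(dm^2)$ bits.

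## 1 Introduction

Trained neural networks are often far larger than their target functions seem to require. Garg et al. [GJMMW22] proposed a computational explanation: a small model exists, but only large ones can be found in polynomial time. They proved that this can occur if one-way functions exist. Their tasks are built from pseudorandom generators and error-correcting codes. They left open whether natural problems behave similarly, and they pointed to two-layer networks as a class that their explanation might cover. This suggests our first question.

> *Do efficient learners need oversized models to learn a typical two-layer network?*

Two related statements would not settle this. Hardness of learning is not enough, because the task should be efficiently learnable with a large model. A computational lower bound on the sample size is not enough either, because a learner may read a great deal of data and still output very little. We need to rule out every efficient way of compressing something that *can* be learned, including pruning, quantization, and distillation into another architecture.

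**How large can the overhead be?** In [GJMMW22], the gap is an arbitrary polynomial chosen by the designer of the task. For a natural task, the task itself determines the gap.

> *By how much can efficiency inflate the size of a model for a two-layer network?*

**What was known.** Specially constructed shallow networks are hard to learn under cryptographic assumptions [DV21, LZZ24]. Kernel methods with about $d^\ell$ samples, and random feature models with about $d^\ell$ features, fit only the degree-$\ell$ part of a target [GMMM21]. This is a limitation of those particular methods. For random teachers of width proportional to $d$, statistical physics predicts that kernels are optimal given $O(d)$ samples [CKZ23], and suggests a computational gap given about $d^2$ samples [BCNPS25]. For the related problem of random low-rank tensors, there are lower bounds against low-degree polynomials [Wei23, KMW24]. None of these results bounds the model size of an arbitrary efficient learner.

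### 1.1 Our results

The teacher is
$$f(x)=\sum_{r=1}^m c_r\,\sigma\big(\sqrt d\,\langle w_r,x\rangle\big),$$
where $x$ and the $w_r$ are uniform unit vectors and $c_r\sim N(0,1/m)$. Labels carry Gaussian noise of any fixed positive variance. Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and put
$$\mathsf{tail}(a)=\sum_{j>a}\hat\sigma_j^2 .$$
As in [GJMMW22], we measure model size in bits. Below, $m,n,p$ are fixed powers of $d$, and $\ll$ means smaller by a positive power of $d$.

**Theorem 1 (Main results, informal).** *Suppose that one noisy neuron is hard to detect below the single-index threshold (Assumption 6). Then the following hold.*

- **Part 1.** *Let $md\ll n\ll m^2$ and $d^\ell\ll n\ll d^{\ell+1}$, where $\hat\sigma_\ell\ne0$. Given $n$ samples:*
  - *An unbounded learner reaches error $o(1)$ with $\tilde O(md)$ bits.*
  - *The best error of an efficient learner is $\mathsf{tail}(\ell)+o(1)$, and $\tilde O(d^\ell)$ bits suffice to reach it.*
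  - *Every efficient learner that reaches this error needs $d^{\ell-o(1)}$ bits.*
- **Part 2.** *Let $n\ll m^2$ and $p\ge n^3/m^4$. The best error of an efficient learner with $n$ samples and $p$ bits is*
$$\mathsf{tail}\big(\log_d\min\{n,p\}\big)+o(1),$$
*whenever this logarithm is not an integer.*
- **Part 3 (unconditional).** *Every constant error level can be reached with polynomial time, polynomially many samples, and $\tilde O(dm^2)$ bits.*

Section 2 explains the ideas. The lower bounds are stated formally and proved in Section 4, and the upper bounds in Section 5.

**Takeaway.** For ReLU, $\hat\sigma_\ell\neq0$ for every even $\ell$. With $m=d^{2.5}$ and $n=d^{4.5}$, the theorem gives the following.

| Learner | Bits | Best limiting error |
|---|---|---|
| Unbounded | $\tilde O(d^{3.5})$ | $0$ |
| Efficient | $d^{3.99}$ | $\frac14-\frac3{4\pi}\approx0.0113$ |
| Efficient | $\tilde O(d^4)$, or any larger polynomial | $\frac14-\frac{37}{48\pi}\approx0.0046$ |

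More generally, take $m=d^{(\ell+1)/2}$ and $n=d^{\ell+1/2}$ for a large even $\ell$. The teacher has $d^{(\ell+3)/2}$ parameters, while an efficient learner needs $d^{\ell-o(1)}$ bits to reach its best error. By Part 3, this nearly quadratic overhead is the largest possible at constant error.

**Limitations, implications, and open questions.** Our assumption is an average-case conjecture that is not known to follow from one-way functions. We verify it for low-degree tests in Appendix A.3. Unlike the bounds of [GJMMW22], ours require a sample budget, namely $n\ll m^2$, and we do not treat robust learning. For $p<n^3/m^4$, we prove a constant loss in accuracy but do not determine its exact value. Our proof also uses the continuous distribution of the output weights, so weights $\pm1/\sqrt m$ remain open.

## 2 Technical overview

### 2.1 Finding incompressible randomness in a small network

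An infinitely wide random network is a Gaussian process $F$ [Nea96]. Its degree-$\ell$ part has $\Theta(d^\ell)$ independent coefficients, so no model with far fewer bits can correlate with that part. Following [GJMMW22], we would like to replace the finite teacher by this truly random object without the learner noticing.

A familiar heuristic regards one neuron as a signal and all other neurons as noise (see, e.g., [DKLM26, JMX26]). Two obstacles prevent it from being a reduction. The other neurons are not Gaussian. Moreover, a hybrid argument over $m$ neurons needs advantage $o(1/m)$ per neuron, and simple moment tests can exceed that.

**First idea: efficient algorithms respond smoothly.** Let $\psi(u)$ be the expected output of an algorithm when a random neuron of weight $u$ is added to the labels. Suppose that a neuron of weight $\Theta$ cannot be detected reliably. We show that every fixed derivative then satisfies $|\psi^{(q)}(u)|\le d\,\Theta^{-q}$ for $|u|\ll\Theta$. Up to any prescribed inverse-polynomial error, an efficient algorithm therefore sees only a constant number of moments of the output weights. This step adapts the noise-operator method that Nagda and Raghavendra [NR25] developed for planted clique.

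**Second idea: trading weights for Gaussian noise.** We modify the distribution of the output weights so that its second moment drops while its other low moments stay fixed. We then restore the lost variance by adding a multiple of $F$. By smoothness, efficient algorithms cannot notice the exchange.

We begin with the smallest weights, which the label noise already hides. The Gaussian process obtained from them hides larger weights, and we continue upward. After $O(\log d)$ stages, a constant fraction of the teacher is an independent Gaussian process. Replacing small jumps by a Gaussian is classical [AR01]. Here the replacement is only computational, and each stage supplies the noise needed by the next.

### 2.2 From a constant fraction to the exact error

It remains to show that a small model cannot learn the surviving neurons either. We expand its correlation with each neuron in powers of that neuron's weight. By Gaussian integration by parts, the linear term is a correlation with $F$, which is small. Smoothness lets us truncate the expansion, and a moment calculation bounds the finitely many other terms.

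## 3 Preliminaries

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ with the uniform probability measure. For functions on $\mathbb S$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb S)$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_b=(\mathbf E|Z|^b)^{1/b}$ for a random variable $Z$. If $X$ is a list of points, then $g(X)$ is the vector of values of $g$ on $X$.

All asymptotics are for $d\to\infty$. A quantity is *negligible*, written $\mathsf{negl}$, if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We often use the following consequence of Markov's inequality. If $\|Z\|_b=O_b(1)$ for every $b$, then for each fixed $\varepsilon>0$ the event $|Z|>d^\varepsilon$ has negligible probability and contributes negligibly to $\mathbf E|Z|$.

### 3.1 Definitions related to learning

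Fix a Lipschitz function $\sigma$, and put
$$\phi_w(x)=\sigma(\sqrt d\,\langle w,x\rangle),\qquad K(x,x')=\mathbf E_w[\phi_w(x)\phi_w(x')].$$

**Definition 2 (Teacher–student task).** Fix $\kappa,\alpha,\tau>0$, and let $m=\lceil d^\kappa\rceil$ and $n=\lceil d^\alpha\rceil$. The teacher is $f=\sum_{r\le m}c_r\phi_{w_r}$. The samples are $(x_i,\,f(x_i)+\tau\xi_i)$ for $i\le n$. Here $w_r,x_i$ are uniform on $\mathbb S$, $c_r\sim N(0,1/m)$, and $\xi_i\sim N(0,1)$, all independently.

**Definition 3 (Learners).** A learner with $p$ bits is a pair $(\mathsf{Learn},\mathsf{Eval})$. The first algorithm maps the samples to a string $z\in\{0,1\}^p$. The second deterministically maps $(z,x)$ to a prediction. The error is $\mathrm{Risk}=\|f-\mathsf{Eval}(z,\cdot)\|^2$. The learner is *efficient* if both algorithms are.

"Efficient" means computable by polynomial-size randomized circuits. Any architecture or advice that is independent of the teacher and the data is therefore free. A bound proved for every efficient family also holds uniformly over circuits of a given polynomial size, since we may choose the worst circuit for each $d$.

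We assume that $\sigma$ and $K$ can be evaluated to polynomially many bits in polynomial time, as is the case for ReLU. As usual in reductions with continuous noisy data, we suppress the negligible errors caused by finite precision and by truncating sampling procedures.

### 3.2 Spherical harmonics

The facts before Lemma 4 are standard [AH12, GMMM21]. Let $Y_j:\mathbb S\to\mathbb R^{N_j}$ list an orthonormal basis of the degree-$j$ harmonics. The dimension $N_j$ is nondecreasing in $j$, is at most $d^j$, and is $\Theta(d^j)$ for fixed $j$. Put $e_j(w)=Y_j(w)/\sqrt{N_j}$. This is a unit vector, and
$$\langle e_j(w),e_j(w')\rangle=P_j(\langle w,w'\rangle),\qquad P_j(\rho)=\mathbf E_v\big(\rho+\mathrm i\sqrt{1-\rho^2}\,v\big)^j,\tag{1}$$
where $v$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

Write $\chi_{j,w}(x)=\langle e_j(w),Y_j(x)\rangle$. This is a polynomial in $\sqrt d\,\langle w,x\rangle$ whose coefficients converge to those of the $j$-th orthonormal Hermite polynomial. We have $\phi_w=\sum_j\sigma_j\chi_{j,w}$, where $\sigma_j\to\hat\sigma_j$ and $\sum_j\sigma_j^2\to\sum_j\hat\sigma_j^2$. Let $\Pi_{\ge k}$ be the projection onto degrees at least $k$, and put $\phi_w^{\ge k}=\Pi_{\ge k}\phi_w$.

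The centered Gaussian process with covariance $K$ is
$$F(x)=\sum_{j\ge0}\frac{\sigma_j}{\sqrt{N_j}}\langle G_j,Y_j(x)\rangle,$$
where the $G_j$ are independent standard Gaussian vectors. The covariance operator of $\Pi_{\ge k}F$ has norm $O(d^{-k})$. Hence a union bound gives the following. If $\Pi$ projects onto a set of degrees that are all at least $k$, and $\mathcal H$ is a fixed set of at most $2^p$ functions of norm at most $B$, then w.o.p.
$$\max_{h\in\mathcal H}|\langle\Pi F,h\rangle|=O\Big(B\sqrt{(p+\log^2d)/d^k}\Big).\tag{2}$$

The next lemma is proved in Appendix A.1.

**Lemma 4 (Overlaps).** *Fix $k\geq 0$, and let $g_w$ be $\chi_{k,w}$ or $\phi_w^{\ge k}$. For independent uniform $w,w',x_1,\dots,x_L$ and all $b\ge2$,*
$$\|g_w(x_1)\|_b\le C_kb^{(k+1)/2},\qquad \|\langle g_w,g_{w'}\rangle\|_b\le C_k(b/d)^{k/2},$$
$$\Big\|\sum_{i\le L}g_w(x_i)g_{w'}(x_i)\Big\|_b\le C_kb^{k+2}\big(Ld^{-k/2}+\sqrt L\big).$$

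### 3.3 The hardness assumption

**Definition 5 (Weak streams).** A *stream* of order $k$, amplitude $\lambda$, and length $L$ consists of $L$ independent pairs $(x,\lambda g_w(x)+\xi)$. Here $x$ is uniform, $\xi\sim N(0,1)$, and $g_w$ is $\chi_{k,w}$ or $\phi_w^{\ge k}$. The stream is *$\gamma$-weak* if
$$L\lambda^2\le d^{k/2-\gamma}\qquad\text{and}\qquad L\lambda^4\le d^{-\gamma}.$$
A *weak instance* is a collection of $O(1)$ streams, of order $O(1)$ and polynomial length, that are $\gamma$-weak for some fixed $\gamma>0$. Under its planted law $\mathcal P$, all streams use the same hidden uniform $w$. Under its null law $\mathcal Q$, all amplitudes are replaced by zero.

**Assumption 6 (Single-neuron hardness).** For every weak instance, every efficient test distinguishes $\mathcal P$ from $\mathcal Q$ with advantage at most $0.99$ for all large $d$.

This is the weak-signal case of the conjectured $d^{k/2}$ threshold for single-index models. See [DPLB24] for fixed link functions, and [JKMS25, Theorem 1] for spherical inputs and links that depend on $d$. Several streams can be viewed as one such model whose label includes the name of the stream. The condition on $L\lambda^4$ prevents nonlinear transformations of individual labels from lowering the order. Remark 13 shows that one stream already suffices for a polynomial separation.

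The assumption amplifies to a form of *algorithmic contiguity* (cf. [Li25]). We prove this in Appendix A.2.

**Lemma 7.** *Under Assumption 6, for every weak instance, an efficient test that accepts $\mathcal Q$ with negligible probability also accepts $\mathcal P$ with negligible probability.*

### 3.4 Probabilistic tools

**Gaussian chaos.** If $Z$ is a homogeneous Gaussian chaos of degree $q$ with values in a Hilbert space, then $(\mathbf E\|Z\|^b)^{1/b}\le(b-1)^{q/2}(\mathbf E\|Z\|^2)^{1/2}$ for $b\ge2$. The same hypercontractive inequality holds for multilinear polynomials in uniform signs. For a standard Gaussian vector $G$, define
$$\mathrm{He}_q(A;G)=\partial_u^q\exp\big(u\langle A,G\rangle-u^2|A|^2/2\big)\big|_{u=0}.$$
This is a chaos of degree $q$, and $\mathbf E[\mathrm{He}_q(A;G)\mathrm{He}_q(A';G)]=q!\langle A,A'\rangle^q$.

**Independent sums.** The Marcinkiewicz–Zygmund inequality gives $\|\sum_{i\le L}Z_i\|_b\le C\sqrt{bL}\,\|Z_1\|_b$ for centered i.i.d. variables and $b\ge2$.

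**Poisson processes** [LP17, Chapters 4 and 19]. Let $\Xi$ be a Poisson process with finite intensity $\mu$. The Mecke formula states that
$$\mathbf E\sum_{u\in\Xi}\Phi(u,\Xi)=\int\mathbf E\,\Phi(u,\Xi+\delta_u)\,d\mu(u).\tag{3}$$
If the intensity is $\mu+s\omega\ge0$, where $\omega$ is a finite signed measure, then for bounded $\Phi$,
$$\frac d{ds}\mathbf E\,\Phi(\Xi)=\int\mathbf E\big[\Phi(\Xi+\delta_u)-\Phi(\Xi)\big]\,d\omega(u).\tag{4}$$
Both formulas remain valid when the points carry independent marks.

## 4 Efficient learning of a random network needs more model parameters

This section proves the lower bounds in Theorem 1. Assumption 6 is in force throughout.

**Theorem 8.** *Let $0<\alpha<2\kappa$. There is a constant $c=c(\kappa,\alpha)\in(0,1)$ such that the following holds. Let $\beta\ge0$ and*
$$a=\max\{\min\{\alpha,\beta\},\ 3\alpha-4\kappa\}.$$
*For every efficient learner with $p\le d^\beta$ bits, every $\eta>0$, and all large $d$, with probability at least $1-1/d$,*
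$$\mathrm{Risk}\ \ge\ \mathsf{tail}(a)+c\sum_{\beta<j\le a}\hat\sigma_j^2-\eta .$$

Since $a\le\alpha$, no efficient learner beats $\mathsf{tail}(\alpha)$. If $\beta<\ell<\alpha<\ell+1$, the bound is at least $\mathsf{tail}(\ell)+c\hat\sigma_\ell^2-\eta$. These are the lower bounds of Part 1. If $\beta\ge3\alpha-4\kappa$, then $a=\min\{\alpha,\beta\}$, which gives the lower bound of Part 2.

In the proof, $X$ is a list of $2n$ uniform points. Half will be used for training and half for validation. We fix a constant $\gamma$ with $0<\gamma\le(2\kappa-\alpha)/6$.

### 4.1 A Gaussian process hides a neuron

For $t\in[0,1]$, let $\mathcal Q_t$ be the law of $(X,\sqrt tF(X)+\tau\xi)$. Let $\mathcal P_{t,\Theta}$ be obtained by adding $\Theta\phi_w(X)$ to the labels, for an independent uniform $w$. Call $(t,\Theta)$ *admissible* if
$$n\Theta^2\le d^{-\gamma}\qquad\text{or}\qquad n\Theta^4\le t\,d^{-\gamma}.$$
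In either case, $\Theta\le1$ and $n\Theta^4\le d^{-\gamma}$.

**Lemma 9.** *If $(t,\Theta)$ is admissible, then an efficient test that accepts $\mathcal Q_t$ with negligible probability also accepts $\mathcal P_{t,\Theta}$ with negligible probability.*

*Proof.* By Lemma 7, it suffices to map a weak instance to $(\mathcal P_{t,\Theta},\mathcal Q_t)$ efficiently and with negligible error.

Let $k\ge0$ be the least integer with $n\Theta^2\le d^{(k-\gamma)/2}$, so that $k=O(1)$. The main stream has link $\phi^{\ge k}$, amplitude $\Theta/\tau$, and length $2n$. It is $\gamma/3$-weak for large $d$.

If $k\ge1$, the second admissibility condition must hold. For $j<k$, the minimality of $k$ then gives
$$\frac{\Theta^2}t=\frac{n\Theta^4}{t\cdot n\Theta^2}\le d^{-(j+\gamma)/2}.$$
For each $j<k$, add an auxiliary stream with link $\chi_j$, length $L_j=d^{j+1}$, and amplitude given by $\lambda_j^2=2\Theta^2N_j/(tL_j)$. Then $L_j\lambda_j^2\le2d^{(j-\gamma)/2}$ and $L_j\lambda_j^4\le4d^{-\gamma}$. Thus these streams are also $\gamma/3$-weak.

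Auxiliary stream $j$ is a linear regression problem with features $Y_j(x)$ and coefficient vector $\lambda_je_j(w)$. The features are isotropic and have squared norm $N_j$. By the matrix Chernoff bound, their Gram matrix is at least $(L_j/2)I$ except with probability $N_je^{-d/8}$. On this event, the least-squares estimate is Gaussian given the design, with a known covariance that is at most $(2/L_j)I$. Add independent Gaussian noise to make the covariance exactly $(2/L_j)I$, and multiply by $\Theta/\lambda_j$. The result is
$$Z_j\sim N\big(\Theta e_j(w),\,(t/N_j)I\big).$$

Let $(X,y)$ be the main stream. Sample $(\Pi_{\ge k}F)(X)$ independently, and output $X$ with the labels
$$\tau y+\sum_{j<k}\sigma_j\langle Z_j,Y_j(X)\rangle+\sqrt t\,(\Pi_{\ge k}F)(X).$$
This has law $\mathcal P_{t,\Theta}$. Under the null law all the means vanish, and the same map produces $\mathcal Q_t$. ∎

### 4.2 Efficient algorithms respond smoothly to a neuron

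Let $H(X,y)$ be an efficient randomized procedure that outputs an efficiently evaluable function from $\mathbb S$ to $[-1,1]$. A test is the special case in which this function is constant. Define the $L^2(\mathbb S)$-valued function
$$\Psi_{X,w}(u)=\mathbf E\big[H\big(X,\sqrt tF(X)+\tau\xi+u\phi_w(X)\big)\,\big|\,X,w\big].$$
Differentiating the density of $\xi$ shows that $\Psi_{X,w}$ is smooth, with
$$\|\Psi_{X,w}^{(q)}(u)\|\le\sqrt{q!}\,\big(|\phi_w(X)|/\tau\big)^q\quad\text{for all }u.\tag{5}$$
The right side has expectation $O(n^{q/2})$. Efficiency gives a much better bound.

**Lemma 10.** *Let $(t,\Theta)$ be admissible and fix $q\ge1$. For all large $d$ and all $|u|\le\Theta/\log d$,*
$$\mathbf E_{X,w}\|\Psi_{X,w}^{(q)}(u)\|\le d\,\Theta^{-q}.$$

*Proof.* Fix any choice of $u=u(d)$ in this range. Put $\Sigma=tK(X,X)+\tau^2I$, and define
$$U_\rho H(X,y)=\mathbf E\,H\big(X,\rho y+\sqrt{1-\rho^2}\,y'\big),$$
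where the expectation is over $y'\sim N(0,\Sigma)$ and the coins of $H$. Let $\zeta=d^{-C_1}$ for a large constant $C_1$, and consider the finite difference
$$T(X,y)=\zeta^{-q}\sum_{i=0}^q(-1)^{q-i}\binom qi\,U_{u/\Theta+i\zeta}H(X,y).$$
Recall that such a difference of a smooth function is a weighted average of its $q$-th derivative over the interval involved.

*Under the null law.* Given $X$, expand $U_\rho H=\sum_i\rho^iH_i$ into Gaussian chaoses, where $\mathbf E\|H_i\|^2\le1$. All the values of $\rho$ in use satisfy $|\rho|\le2/\log d$. By hypercontractivity, for every fixed $b\geq 2$ and large $d$,
$$\big(\mathbf E_{\mathcal Q_t}\|T\|^b\big)^{1/b}\le\sum_{i\ge q}i^q(2/\log d)^{i-q}(b-1)^{i/2}=O_{q,b}(1).$$
Hence $\|T\|^2\le d/4$ w.o.p. under $\mathcal Q_t$.

*Under the planted law.* Each value of the function $T(X,y)$ is the mean of an efficiently samplable variable bounded by $(2/\zeta)^q$. By averaging products of two independent samples at random points of $\mathbb S$, we can efficiently estimate $\|T\|^2$ within $1$, w.o.p. Apply Lemma 9 to the test that accepts when this estimate exceeds $d/2$. It follows that $\|T\|^2\le d$ w.o.p. under $\mathcal P_{t,\Theta}$. Since $\|T\|$ is always polynomially bounded,
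$$\mathbf E_{\mathcal P_{t,\Theta}}\|T\|\le\sqrt d+1.$$

Under the planted law, $\mathbf E[U_\rho H\mid X,w]=\Psi_{X,w}(\rho\Theta)$. Therefore $\mathbf E[T\mid X,w]$ is an average of $\Theta^q\Psi^{(q)}_{X,w}$ over $[u,u+q\zeta\Theta]$. By (5), its expected distance from $\Theta^q\Psi_{X,w}^{(q)}(u)$ is $O(\zeta n^{(q+1)/2})$, which is at most $1$ for large $C_1$. Jensen's inequality now gives $\Theta^q\,\mathbf E\|\Psi_{X,w}^{(q)}(u)\|\le\sqrt d+2\le d$. ∎

### 4.3 Replacing part of the teacher by a Gaussian process

Let $\mu$ be a finite symmetric measure on $\mathbb R$. In the model $\mathcal M(\mu,t)$, the teacher is
$$f=f_{\rm net}+\sqrt tF,\qquad f_{\rm net}=\sum_rc_r\phi_{w_r}.$$
The $c_r$ form a Poisson process of intensity $\mu$, the $w_r$ are independent and uniform, and $F$ is independent of both. The data are $(X,f(X)+\tau\xi)$.

Put $\mu_0=m\cdot N(0,1/m)$. Conditioned on having exactly $m$ neurons, the teacher of $\mathcal M(\mu_0,0)$ is the teacher of Definition 2.

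**Lemma 11.** *For every $C>0$, there are a constant $c\in(0,1)$ and an efficiently samplable model $\mathcal M(\mu,t)$ with*
$$\mu\le2\mu_0,\qquad t\ge c,\qquad t+\int u^2\,d\mu=1,$$
*such that every efficient test distinguishes its data from the data of $\mathcal M(\mu_0,0)$ with advantage at most $d^{-C}$, for all large $d$.*

*Proof.* Choose an integer $D\geq 4$ with $\gamma(D+1)>\kappa+C+2$. In $L^2([1/2,1])$, take the component of $u^2$ that is orthogonal to $u^q$ for all even $q$ with $4\le q\le D$. Extend it evenly and rescale it. This gives a function $\omega$, supported on $1/2<|u|\le1$, with
$$|\omega|\le\tfrac15,\qquad c:=\int u^2\omega(u)\,du\in(0,\tfrac15],\qquad\int u^q\omega(u)\,du=0\ \text{ for }q=1\text{ and }3\le q\le D.$$

Let $\theta_i=2^{-i}m^{-1/2}$, and let $I=O(\log d)$ be the least nonnegative integer with $n\theta_I^2\le d^{-3\gamma}$. For $0\le i\le I$, let $\omega_i$ be the signed measure with density $m^{3/2}\omega(u/\theta_i)$. These measures have disjoint supports, and $\int u^2d\omega_i=c8^{-i}$. The density of $\mu_0$ exceeds $m^{3/2}/5$ on $[-\theta_0,\theta_0]$, so $|\omega_i|\le\mu_0$.

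We move through the stages $i=I,I-1,\dots,0$. During stage $i$, a parameter $s$ runs from $0$ to $1$, and
$$\mu=\mu_0-\sum_{i<i'\le I}\omega_{i'}-s\,\omega_i,\qquad t=c\sum_{i<i'\le I}8^{-i'}+sc8^{-i}.$$
Throughout, $0\le\mu\le2\mu_0$ and $t+\int u^2d\mu=1$. At the end, $t\ge c$.

During stage $i$, the pair $(t,\Theta)$ with $\Theta=\theta_id^\gamma$ is admissible. For $i=I$, we have $n\Theta^2\le d^{-\gamma}$. For $i<I$, we have $t\ge c8^{-i-1}$, and hence
$$n\Theta^4\le2\cdot16^{-i}d^{-2\gamma}\le t\,d^{-\gamma}$$
for large $d$.

Fix an efficient test. Let $\psi(u)$ be its acceptance probability in the current model, after one more random neuron of weight $u$ is added. Use (4) for the change in $\mu$, and the heat equation for the change in $t$. Since $K(X,X)=\mathbf E_w[\phi_w(X)\phi_w(X)^{\mathsf T}]$, we obtain
$$\frac d{ds}\Pr[\text{accept}]=-\int\big(\psi(u)-\psi(0)\big)\,d\omega_i(u)+\tfrac12c8^{-i}\,\psi''(0).$$
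Expand $\psi$ to order $D$ at zero. The quadratic term cancels the last summand, and all other terms of the Taylor polynomial integrate to zero.

To bound the remainder, apply Lemma 10 to the procedure that samples $f_{\rm net}$, adds it to the labels, and runs the test. The remainder contributes at most
$$m\cdot d\,(\theta_i/\Theta)^{D+1}=O(d^{-C-1}).$$
Integrating over $s$ and summing over the $O(\log d)$ stages proves the lemma. ∎

### 4.4 Small models miss the high-degree part

Let $\mathcal M(\mu,t)$ be given by Lemma 11. With $a$ as in Theorem 8, put $\ell=\lfloor a\rfloor+1$ and $\Pi=\Pi_{\ge\ell}$. Let $B=d^\varepsilon$, where $\varepsilon>0$ is sufficiently small in terms of $\kappa,\alpha,\beta$.

**Lemma 12.** *Let $h$ be an efficiently evaluable function that is computed efficiently from the data of $\mathcal M(\mu,t)$. Suppose that $h=0$ outside an event $\mathcal E$. Suppose also that on $\mathcal E$, the function $h$ belongs to a fixed set of at most $2^p$ functions bounded by $B$, where $p\le d^\beta$. Then, for every fixed $C'$,*
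$$\mathbf E\langle\Pi f,h\rangle\le o(1)\cdot\Pr[\mathcal E]+O(d^{-C'}).$$

*Proof.* Let $(X,y)$ be the data and let $w$ be an independent uniform vector. Put
$$\psi(u)=\mathbf E\big\langle\Pi\phi_w,\ h(X,y+u\phi_w(X))\big\rangle.$$
The Mecke formula and Gaussian integration by parts give, respectively,
$$\mathbf E\langle\Pi f_{\rm net},h\rangle=\int u\,\psi(u)\,d\mu(u),\qquad\mathbf E\langle\Pi F,h\rangle=\sqrt t\,\psi'(0).\tag{6}$$
For the second identity, first average $h$ over the label noise to make it smooth, and then use $\mathbf E[\Pi F(x)F(x_i)]=\mathbf E_w[\Pi\phi_w(x)\phi_w(x_i)]$.

*Truncating the expansion.* Since $t\ge c$, the pair $(t,\Theta)$ with $\Theta=m^{-1/2}d^\gamma$ is admissible. Apply Lemma 10 to the procedure that adds $f_{\rm net}$ to the labels and outputs $h/B$. For any fixed $D$, it gives
$$|\psi^{(D+1)}(u)|=O(Bd\,\Theta^{-D-1})\qquad\text{for }|u|\le m^{-1/2}\log d.$$
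Larger $|u|$ contribute negligibly, because $\mu\le2\mu_0$ has Gaussian tails and (5) bounds $\psi$ and its Taylor coefficients polynomially. Now use the symmetry of $\mu$, the identity $t+\int u^2d\mu=1$, and the bound $\int|u|^{q+1}d\mu=O(m^{(1-q)/2})$. For large enough $D$, equation (6) yields
$$\mathbf E\langle\Pi f,h\rangle\le O(1)\sum_{\substack{q\le D\\q\text{ odd}}}m^{(1-q)/2}\,|\psi^{(q)}(0)|+O(d^{-C'}).\tag{7}$$

*Bounding the coefficients.* Let $k=\lfloor\alpha\rfloor+1$, and collect $G=(G_0,\dots,G_{k-1},\xi)$ into one standard Gaussian vector. Adding $u\phi_w(X)$ to the labels has the same effect as shifting $G$ by $uA(w)$, where
$$A(w)=\Big(\big(\sqrt{N_j/t}\;e_j(w)\big)_{j<k},\ \tau^{-1}\phi_w^{\ge k}(X)\Big).$$
By Lemma 4, for every fixed $b$,
$$\|\langle A(w),A(w')\rangle\|_b=O\Big(\sum_{j<k}d^{j/2}+nd^{-k/2}+\sqrt n\Big)=O(\sqrt n).$$
Differentiating the density of $G$ gives $\psi^{(q)}(0)=\mathbf E\langle h,V_q\rangle$, where
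$$V_q=\mathbf E_w\big[\mathrm{He}_q(A(w);G)\,\Pi\phi_w\big].$$
Given $X$, this is a chaos of degree $q$, and
$$\mathbf E_G\|V_q\|^2=q!\;\mathbf E_{w,w'}\big[\langle\Pi\phi_w,\Pi\phi_{w'}\rangle\,\langle A(w),A(w')\rangle^q\big].$$
Apply hypercontractivity given $X$, followed by Jensen's inequality, Hölder's inequality, and Lemma 4. For every fixed $b$, we get $(\mathbf E\|V_q\|^b)^{1/b}=O(d^{-\ell/4}n^{q/4})$. Since $\|h\|\le B\,\mathbf 1_{\mathcal E}$,
$$|\psi^{(q)}(0)|\le B^2d^{-\ell/4}n^{q/4}\Pr[\mathcal E]+\mathsf{negl}.\tag{8}$$

For $q\ge3$, we have $\sqrt n\le m$, so
$$m^{(1-q)/2}B^2d^{-\ell/4}n^{q/4}\le B^2\Big(\frac{n^3}{m^4d^\ell}\Big)^{1/4}=o(1),$$
because $\ell>3\alpha-4\kappa$.

It remains to treat $q=1$. If $\ell>\alpha$, then (8) gives $|\psi'(0)|\le o(1)\Pr[\mathcal E]+\mathsf{negl}$. Otherwise $\ell>\beta$, and the same bound follows from (2) and the second identity in (6). Substituting into (7) proves the lemma. ∎

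### 4.5 Proof of Theorem 8

Take $c,\mu,t$ from Lemma 11 with $C=\kappa+2$. Let $J=\{j\in\mathbb Z:\beta<j\le a\}$, let $\Pi'$ be the projection onto the degrees in $J$, and put
$$R^*=\mathsf{tail}(a)+c\sum_{j\in J}\hat\sigma_j^2 .$$
Suppose that, for infinitely many $d$, the learner has $\mathrm{Risk}<R^*-\eta$ with probability greater than $1/d$. We consider only these $d$.

Run the learner on the first $n$ samples and clip its predictions to $[-B,B]$, obtaining $\bar h$. Let $\mathcal E$ be the event
$$\frac1n\sum_{i=n+1}^{2n}\big(y_i-\bar h(x_i)\big)^2\le\tau^2+R^*-\eta/2,$$
and put $h=\bar h\,\mathbf 1_{\mathcal E}$. We prove two claims about $\mathcal M(\mu,t)$.

**Claim A.** $\Pr[\mathcal E]\ge1/(7d\sqrt m)$.

**Claim B.** W.o.p., if $\mathcal E$ occurs then $\langle\Pi f,h\rangle\ge\eta/5$.

Claim B gives $\mathbf E\langle\Pi f,h\rangle\ge(\eta/5)\Pr[\mathcal E]-\mathsf{negl}$, where the exceptional event is handled by Cauchy–Schwarz. Together with Claim A, this contradicts Lemma 12 for $C'=\kappa+2$.

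Both claims use the accuracy of validation. For the original teacher, all moments of $f(x)$ are $O(1)$. The same holds for $f(x)$ and $f_{\rm net}(x)$ in $\mathcal M(\mu,t)$, because $f_{\rm net}(x)$ is centered and its $b$-th cumulant is $O(m^{1-b/2})$. Apply the Marcinkiewicz–Zygmund inequality conditionally on $f$ and $\bar h$. The validation average differs from its conditional mean by $O_b(B^2/\sqrt n)$ in every $L^b$ norm. Hence, in both models, w.o.p.
$$\frac1n\sum_{i=n+1}^{2n}\big(y_i-\bar h(x_i)\big)^2=\tau^2+\|f-\bar h\|^2+o(1).\tag{9}$$

*Proof of Claim A.* Consider first the original teacher. W.o.p. $\mathbf E_xf(x)^4\le B$, in which case clipping $f$ moves it by at most $B^{-1/2}$ in $L^2(\mathbb S)$. Clipping is a contraction, so $\|f-\bar h\|\le\sqrt{\mathrm{Risk}}+B^{-1/2}$. By (9), the event $\mathcal E$ has probability at least $1/(2d)$.

A Poisson variable of mean $m$ equals $m$ with probability at least $1/(3\sqrt m)$. Thus $\mathcal E$ has probability at least $1/(6d\sqrt m)$ in $\mathcal M(\mu_0,0)$. The event is efficiently decidable from the data, so Lemma 11 proves the claim. ∎

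*Proof of Claim B.* We first show that, w.o.p.,
$$\|\Pi f\|^2=\mathsf{tail}(a)+o(1),\qquad\|\Pi'F\|^2=\sum_{j\in J}\hat\sigma_j^2+o(1),\qquad\langle\Pi'F,f_{\rm net}-h\rangle=o(1).\tag{10}$$
Both projections involve only positive degrees. The covariance operators of $\Pi F$ and $\Pi'F$ therefore have norm $O(1/d)$, and Gaussian concentration puts their squared norms within $o(1)$ of their means. Their inner products with the independent function $f_{\rm net}$ are $o(1)$, since $\|f_{\rm net}\|\le B$ w.o.p. Every degree in $J$ exceeds $\beta$, so (2) gives $\langle\Pi'F,h\rangle=o(1)$.

Next, expand $\|\Pi f_{\rm net}\|^2$. The sum $\sum_rc_r^2$ has mean $1-t$ and $b$-th cumulant $O(m^{1-b})$. So the diagonal terms add up to $(1-t)\mathsf{tail}(a)+o(1)$ w.o.p. Given everything except the signs of the $c_r$, the off-diagonal terms form a centered quadratic form in uniform signs. Its variance is at most
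$$2\Big(\sum_rc_r^2\Big)^2\max_{r\ne r'}\langle\Pi\phi_{w_r},\Pi\phi_{w_{r'}}\rangle^2,$$
which is at most $d^{-1/2}$ w.o.p. by Lemma 4. By hypercontractivity, the off-diagonal sum is $o(1)$ w.o.p. This proves (10).

The ranges of $\Pi$ and $\Pi'$ are orthogonal. Using $\|g\|^2\ge2\langle g,g'\rangle-\|g'\|^2$ with $g=\Pi'(f-h)$ and $g'=\sqrt t\,\Pi'F$, we obtain
$$\begin{aligned}\|f-h\|^2&\ge\|\Pi f\|^2-2\langle\Pi f,h\rangle+2\sqrt t\,\langle f-h,\Pi'F\rangle-t\|\Pi'F\|^2\\&\ge R^*-2\langle\Pi f,h\rangle-o(1),\end{aligned}$$
where the last step uses (10) and $t\ge c$. On $\mathcal E$, equation (9) bounds the left side by $R^*-\eta/2+o(1)$. This proves the claim, and with it the theorem. ∎

**Remark 13 (One stream suffices when $n\ll m^{3/2}$).** Suppose $\alpha<3\kappa/2$, and choose $\gamma$ so that also $7\gamma<3\kappa-2\alpha$. Whenever Lemma 9 is used above with auxiliary streams, we have $\Theta=2^{-i}m^{-1/2}d^\gamma$ and $t\ge c8^{-i-1}$ for some $i\ge0$. Since $d^j<(n\Theta^2)^2d^\gamma$ for $j<k$,
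$$L_j\lambda_j^2\le2n^2\Theta^6d^\gamma/t=O(n^2m^{-3}d^{7\gamma})=o(1).$$
Given $w$, these streams are within $o(1)$ of pure noise in total variation, even with their amplitudes doubled. The distinguisher constructed in Lemma 7 can therefore simulate them itself. In this range, Theorem 8 needs Assumption 6 only for the single model $y=\lambda\phi_w^{\ge k}(x)+\xi$.

## 5 A quadratic number of parameters suffices

We now prove the upper bounds in Theorem 1. They use standard methods and no hardness assumption.

**Theorem 14.** *The following hold with probability $1-o(1)$.*

1. *If $\alpha>\kappa+1$, an unbounded learner with $O(md\log d)$ bits has $\mathrm{Risk}=o(1)$.*
2. *For every integer $0\le\ell<\alpha$, an efficient learner with $O(\min\{d^\ell,dm^2\}\log d)$ bits has $\mathrm{Risk}=\mathsf{tail}(\ell)+o(1)$.*

*Proof.* **Item 1.** Let $B=d^\varepsilon$ for a small $\varepsilon>0$, and let $C$ be a large constant. Consider all width-$m$ networks whose weights are multiples of $d^{-C}$ in $[-1,1]$, with outputs clipped to $[-B,B]$. There are $2^{O(md\log d)}$ of them. Since $\sigma$ is Lipschitz and $f(x)$ has bounded moments, with probability $1-o(1)$ one of them is within $o(1)$ of $f$.

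The learner clips the labels to $[-B,B]$ and minimizes the empirical squared loss over this class. By Hoeffding's inequality and a union bound, all empirical losses are within $O(B^2\sqrt{md\log d/n})=o(1)$ of their expectations. Clipping a label has mean squared effect at most $\mathbf Ey^6/B^4=O(B^{-4})$. With probability $1-o(1)$ over $f$, it therefore changes all population losses by $o(1)$. Thus the minimizer has error $o(1)$.

**Item 2.** The degree-$j$ coefficient vector of $f$ is $v_j=\sigma_j\sum_rc_re_j(w_r)$. For $j\le\ell$, estimate it by $\hat v_j=\frac1n\sum_iy_iY_j(x_i)$. Then
$$\mathbf E|\hat v_j-v_j|^2\le N_j\,\mathbf Ey^2/n=o(1).$$
Also $\|\Pi_{\ge\ell+1}f\|^2=\mathsf{tail}(\ell)+o(1)$, by the diagonal and off-diagonal calculation used for (10). Storing the rounded vectors $\hat v_j$ gives the stated error with $O(d^\ell\log d)$ bits.

For the other bound, fix $2\le j\le\ell$. The projections of $w^{\otimes j}$ and $w'^{\otimes j}$ onto the traceless symmetric tensors have inner product equal to the monic multiple of $P_j$, evaluated at $\langle w,w'\rangle$. By (1), the leading coefficient of $P_j$ is $1+O(1/d)$. We may therefore identify $\mathbb R^{N_j}$ isometrically with this tensor space so that $|e_j(w)-w^{\otimes j}|^2=O(1/d)$. The $c_r$ are independent and centered, so
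$$\mathbf E\Big|v_j-\sigma_j\sum_rc_rw_r^{\otimes j}\Big|^2=O(1/d).$$
Hence $\hat v_j$ is within $o(1)$ of a tensor all of whose flattenings have rank at most $m$.

Given an order-$j$ tensor within distance $\delta$ of such a tensor, the TT-SVD algorithm [Ose11] efficiently finds an approximation within $\sqrt{j-1}\,\delta$ whose entries have the form
$$M_1(i_1)M_2(i_2)\cdots M_j(i_j).$$
The matrices have at most $m$ rows and columns, and their entries are bounded by the larger of $1$ and the norm of the input. This description has $O(dm^2)$ numbers, and $O(\log d)$ bits per number suffice. The evaluator rebuilds each tensor, projects it onto $\mathbb R^{N_j}$, and takes the inner product with $Y_j(x)$. Degrees $0$ and $1$ are stored directly. ∎

Since $\mathsf{tail}(\ell)\to0$ as $\ell\to\infty$, Item 2 gives Part 3 of Theorem 1. Theorems 8 and 14 together give Parts 1 and 2.

## A Missing proofs

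### A.1 Proof of Lemma 4

The variable $\sqrt d\,\langle w,x\rangle$ has $L^b$ norm $O(\sqrt b)$. As a function of this variable, $g_w(x)$ is bounded by a polynomial of degree $\max\{k,1\}$ in its absolute value, with coefficients $O_k(1)$. This gives the first bound.

In (1), $|\rho+\mathrm i\sqrt{1-\rho^2}\,v|^2\le\min\{1,\rho^2+v^2\}$. Hence, for every $j\ge k$,
$$|P_j(\rho)|\le\mathbf E_v(\rho^2+v^2)^{k/2}\le C_k\big(|\rho|^k+d^{-k/2}\big).$$
With $\rho=\langle w,w'\rangle$, the overlap $\langle g_w,g_{w'}\rangle$ equals $P_k(\rho)$ or $\sum_{j\ge k}\sigma_j^2P_j(\rho)$. This gives the second bound.

For the third, condition on $w,w'$. The conditional mean of the sum is $L\langle g_w,g_{w'}\rangle$. By the Marcinkiewicz–Zygmund inequality, the centered sum has $L^b$ norm $O(\sqrt{bL}\,\|g_w(x_1)\|_{2b}^2)$. Now apply the first two bounds. ∎

### A.2 Proof of Lemma 7

We use reverse hypercontractivity [MOS13, Corollary 1.9 and Theorem 1.14]. Draw $U$ from a product distribution, and form $U'$ by resampling each coordinate independently with probability $1/4$. If $\mathcal A$ and $\mathcal B$ each have probability at least $\varepsilon$, then
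$$\Pr[U\in\mathcal A,\ U'\in\mathcal B]\ge\varepsilon^{2/(1-\sqrt{3/4})}\ge\varepsilon^{15}.$$
The bound does not depend on the underlying finite spaces, so it extends to general spaces by approximation.

**Claim C.** *Let $(S_i,S_i')$ be independent pairs. Suppose that each joint law is at least $1/4$ times the product of its marginals. If $\Pr[S\in\mathcal A]\ge\varepsilon$ and $\Pr[S'\in\mathcal B]\ge\varepsilon$, then $\Pr[S\in\mathcal A,S'\in\mathcal B]\ge\varepsilon^{15}$.*

*Proof.* Write the $i$-th joint law as $\frac34\pi_i$ plus $\frac14$ times the product of its marginals. Then $\pi_i$ is a probability law with the same marginals. Draw $U$ from $\bigotimes_i\pi_i$, and form $U'$ as above. The first components of $U$, together with the second components of $U'$, are distributed as $(S,S')$. ∎

Now suppose that an efficient test accepts $\mathcal Q$ with negligible probability, but accepts $\mathcal P$ with probability at least $\delta=d^{-C}$ for infinitely many $d$, where $C\ge1$. By first applying one random rotation to all inputs, we may assume that its planted acceptance probability is the same for every $w$.

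Let $\mathcal P^+$ be the instance with all amplitudes doubled, which is still weak. We distinguish it from $\mathcal Q$ by running the following trial $\lceil\delta^{-33}\rceil$ times on the given input. Replace each pair independently, with probability $1/2$, by a fresh null pair, and run the test. Accept if some trial accepts. Under $\mathcal Q$, this procedure accepts with negligible probability.

For the planted case, fix $w$ and consider one pair, with signal $v(x)=\lambda g_w(x)$. Let $\mathsf q,\mathsf p,\mathsf p^+$ be its laws under $\mathcal Q,\mathcal P,\mathcal P^+$, each conditioned on
$$|v(x)|\le1/\log^2d\qquad\text{and}\qquad|y|\le\log d.$$
Since $\lambda\le d^{-\gamma/4}$, Lemma 4 shows that conditioning all pairs in this way has negligible effect. Up to factors $1\pm\mathsf{negl}$,
$$\frac{d\mathsf p}{d\mathsf q}=e^{vy-v^2/2},\qquad\frac{d\mathsf p^+}{d\mathsf q}=e^{2vy-2v^2},$$
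and both ratios are $1+o(1)$ uniformly.

After replacement, the pair has law $\mathsf r=(\mathsf q+\mathsf p^+)/2$. The densities of $\mathsf p$ and $\mathsf r$ relative to $\mathsf q$ agree to first order in $v$, and differ by $O(v^2\log^2d)+\mathsf{negl}$. Therefore
$$\chi^2(\mathsf p\,\|\,\mathsf r)=O(\lambda^4\log^4d)+\mathsf{negl}.$$
Since $L\lambda^4\le d^{-\gamma}$ for each stream, the $\chi^2$ divergence between the full product laws is $o(1)$. By Cauchy–Schwarz, the test accepts a replaced input with probability at least $\delta^2/2$.

Put $\varepsilon=\delta^2/4$. Let $\mathcal B$ be the set of inputs that the test accepts with probability at least $\varepsilon$ over its own coins. The replaced input lies in $\mathcal B$ with probability at least $\varepsilon$. Let $\mathcal A$ be the set of original inputs whose replacement lands in $\mathcal B$ with probability less than $\varepsilon^{15}$.

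The joint law of a pair before and after replacement is at least $\frac12\mathsf p^+\otimes\mathsf q\ge\frac14\mathsf p^+\otimes\mathsf r$. Claim C therefore shows that $\mathcal A$ has probability less than $\varepsilon$. Outside $\mathcal A$, each trial accepts with probability at least $\varepsilon^{16}-\mathsf{negl}$. Hence the procedure accepts $\mathcal P^+$ with probability $1-o(1)$, contradicting Assumption 6. ∎

### A.3 Low-degree evidence for Assumption 6

**Proposition 15.** *Consider an instance whose streams are $\gamma$-weak and have order at most $k$. Let $T$ be a polynomial of degree $D\le d^{\gamma/(4k+8)}$ in the labels, with arbitrary square-integrable dependence on the inputs. Then*
$$|\mathbf E_{\mathcal P}T-\mathbf E_{\mathcal Q}T|\le o(1)\sqrt{\mathrm{Var}_{\mathcal Q}\,T}.$$

*Proof.* Given the inputs, the labels follow a Gaussian additive model. Let $Z$ be the inner product of its signal vectors for two independent directions $w,w'$. Apply the Hermite expansion of the likelihood ratio [KWB19] conditionally on the inputs. It bounds $|\mathbf E_{\mathcal P}T-\mathbf E_{\mathcal Q}T|^2$ by
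$$\mathrm{Var}_{\mathcal Q}(T)\sum_{q=1}^D\frac{\mathbf E Z^q}{q!}.$$
By Lemma 4 and the two weakness conditions, $\|Z\|_q=O(q^{k+2}d^{-\gamma/2})=O(d^{-\gamma/4})$ uniformly for $1\le q\le D$. The sum is therefore $o(1)$. ∎
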